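# A Model-Size Scaling Law for the Smallest Region of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The box-model dimension measures how many parameters a ReLU network needs to make all of its regions small. The generalization bound built on it also requires training data that are dense at the scale of the *smallest* region. We determine how large that region can be. Let the data fill a star-shaped domain in $\mathbb R^d$ with $C^k$ boundary. Let a network with $W$ parameters and $L$ layers, where $L$ is at least polylogarithmic, cut it into regions of radius at most $\gamma$. In the worst case over domains, and up to logarithmic factors, the best possible smallest inscribed radius is $WL\gamma^d$ when $WL$ is below $\gamma^{-(d-1)/k}$, and $\gamma$ when it is above. The two expressions do not meet: for $k=2$, the radius jumps from $\gamma^{(d+1)/2}$ to $\gamma$.

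A second result concerns one hidden layer. In the plane, such a network can make all regions comparable to discs of one size. In every dimension $d\ge3$, there is a nearly round convex body on which this is impossible at any width.

## 1 Introduction

The paper *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension*, cited below as [S], attaches two radii to the partition induced by a network. Every region fits in a ball of radius $\gamma_s$, and every region contains a ball of radius $\beta_l$. Its error bound is proportional to $\gamma_s$ and assumes that the training points form a $\beta_l$-covering of the support. The first radius therefore governs accuracy, and the second governs sample size. The box-model dimension $\lim \log W/\log(1/\gamma_s)$ relates the first to model size, but [S] has no such relation for the second.

We ask: **among networks of a given size with $\gamma_s\le\gamma$, how large can $\beta_l$ be?**

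Away from the edge of the support, a folded grid makes the two radii comparable with $O(\log(1/\gamma))$ parameters. The question is therefore about the regions clipped by the boundary. These are included in the definition of $\beta_l$ in [S], although its analysis sets boundary effects aside. Up to logarithmic factors, the worst-case answer is

$$
\beta_l\approx\begin{cases}WL\,\gamma^d,& WL\ll\gamma^{-(d-1)/k},\\ \gamma,& WL\gg\gamma^{-(d-1)/k}.\end{cases}\tag{1}
$$

The intuition is as follows. About $\gamma^{-(d-1)}$ regions meet the boundary. Each has a chance of about $\beta/\gamma$ of being clipped to thickness $\beta$, and a network can avoid about $WL$ such accidents. Once it can store the boundary to accuracy $\gamma$, it can follow the boundary and avoid them all.

The main difficulty in attaining (1) is that every neuron cuts the input space, including the neurons that perform arithmetic or decode stored data. We construct a boundary-fitted mesh and a much smaller network that computes it exactly without making any other cuts.

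Section 2 reviews earlier work. Section 3 develops the geometric lemmas, and Section 4 derives (1) from them. Section 5 treats one hidden layer. Section 6 discusses limitations, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Related works

Montúfar et al. (2014) and Serra et al. (2018) bound the number of regions of a ReLU network, and we use the folding idea of the former. Hanin and Rolnick (2019) estimate the average distance to a region boundary at initialization. We know of no earlier trade-off between model size, the largest region and the smallest region.

The threshold in (1) is the known cost of approximating a $C^k$ function of $d-1$ variables to accuracy $\gamma$ (Yarotsky and Zhevnerchuk, 2020; see also Petersen and Voigtlaender, 2018). We borrow two tools from that theory: bit extraction and the counting of sign patterns (Bartlett et al., 1998, 2019). Approximation results do not give either side of (1). Our networks are not required to approximate anything, and the usual approximating networks contain steep ramps that create very thin regions.

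He et al. (2018, 2021) and Longo et al. (2022) represent finite element functions by ReLU networks. Those results concern the output function, whereas we must control every hidden neuron. Our mesh combines bisection (Maubach, 1995) with tent pitching (Üngör and Sheffer, 2002; Erickson et al., 2005). Clipped cells are familiar in numerical analysis as the small cut cell problem (Burman et al., 2015). Cañete et al. (2023) and Pach and Tardos (2026) study well-shaped divisions of convex bodies, without requiring each cut to cross the whole body as it must in Section 5.

## 3 Boundary geometry and the two radii

### 3.1 Assumptions and simplifications

Fix integers $d,k\ge2$ and a number $\Lambda>0$, and put $m=d-1$. Constants $c,C>0$ depend only on $d,k,\Lambda$ and may change from line to line. We write $\ell=\log(1/\gamma)$.

**Assumption (support)**: The support belongs to the class $\mathcal K_k$ of domains

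$$
\mathcal X=\{x:\rho(x)\le1\},\qquad \rho(x)=|x|\,e^{g(x/|x|)},\qquad \|g\|_{C^k(S^{d-1})}\le\Lambda .
$$

These are bi-Lipschitz images of the unit ball, as in [S]. For small $\Lambda$ they are convex, with principal curvatures in $[1/2,2]$. We call $-\log\rho(x)$ the *clearance* of $x$. Near $\partial\mathcal X$ it is comparable to the signed distance to $\partial\mathcal X$.

Networks are layered ReLU networks, and their parameters are their nonzero weights and biases. The *pattern* of $x$ is the set of hidden neurons with positive pre-activation at $x$. A *region* is the set of points of $\mathcal X$ with a given pattern, provided that this set has positive volume.

**Definition 1** (Radii and their trade-off). *Following [S], $\gamma_s$ is the largest enclosing radius of a region, with the center taken in the region, and $\beta_l$ is the smallest inscribed radius. Let $\beta^*=\beta^*(\mathcal X,\gamma,W,L)$ be the supremum of $\beta_l$ over networks with at most $W$ parameters, at most $L$ hidden layers, and $\gamma_s\le\gamma$. Set $\beta^*=0$ if there is no such network.*

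Clearly $\beta^*\le\gamma$. We use [S] only for definitions and motivation.

### 3.2 Small regions forced by the boundary

We use Warren's bound in the following form (Anthony and Bartlett, 1999, Theorem 8.3). Given $q\ge w$ polynomials of degree at most $t$ in $w$ variables, the set of those that are positive takes at most $2(2eqt/w)^w$ values.

**Lemma 1.** *The patterns of networks with at most $W$ parameters and $L$ hidden layers induce at most $\exp(CWL\log(2WL|Z|))$ partitions of a finite set $Z\subset\mathbb R^d$.*

*Proof.* After deleting neurons with no nonzero incoming parameter, at most $W$ neurons remain. There are at most $(CWL)^{CW}$ ways to wire them. Fix the wiring and the patterns on $Z$ of the first $i-1$ layers. The pre-activations of layer $i$ on $Z$ are then at most $W|Z|$ polynomials of degree at most $L$ in the parameters. Apply Warren's bound and multiply over the layers. $\square$

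The hard domain is random. Use the chart $\theta(x)=(x_1,\dots,x_m)/x_d$ on $x_d>0$, and put

$$
\gamma_n=2^{-n},\qquad \lambda_n=(n^2\gamma_n)^{1/k},\qquad Z_n=\gamma_n^{d+1}\mathbb Z^d\cap B(0,3).
$$

Place $\lfloor1/\lambda_n\rfloor^m$ nonoverlapping cubes $Q$ of side $\lambda_n$ in $[0,1]^m$. These are the *patches* of level $n$. Let $u_Q=(\theta-\theta_Q)/\lambda_n$, where $\theta_Q$ is the center of $Q$. Let $\psi$ be smooth, supported in $(-1/2,1/2)^m$, and equal to one on $[-1/3,1/3]^m$. The part of $Q$ where $\|u_Q\|_\infty\le1/3$ is its *core*. Define

$$
g=\sum_{n\ge n_0}\ \sum_{Q\text{ of level }n}\gamma_n\,(\xi_Q+\zeta_Q\cdot u_Q)\,\psi(u_Q),\tag{2}
$$

with $g=0$ outside the chart. The offsets $\xi_Q\in[-M_0,M_0]$ and tilts $\zeta_Q\in[-1,1]^m$ are independent and uniform. The constant $M_0=M_0(d)\ge40$ is fixed in Appendix A. Level $n$ has $C^k$ norm $O(n^{-2})$, so we can choose $n_0$ to make these norms sum to at most $\min(\Lambda,1)$.

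Say that $\mathcal X$ is *$\eta$-compatible* with a partition of $Z_n$ if:

- **(F1)** points of positive clearance in the same class are within $2\gamma_n$ of each other;
- **(F2)** each class with a point of positive clearance has a point of clearance at least $\eta$.

**Lemma 2.** *Let $n$ be large and $0<\eta\le n^{-2}\gamma_n^d\lambda_n^{-m}$. For any fixed partition of $Z_n$, the domain (2) is $\eta$-compatible with probability at most $\exp(-c\eta\gamma_n^{-d})$.*

The proof is in Appendix A. It assumes nothing about the shapes of the classes.

### 3.3 Meshes that follow the boundary

The next two lemmas provide the matching construction. Their proofs are in Appendices B and C.

**Lemma 3.** *Let $\mathcal X\in\mathcal K_k$, and let $\delta\le r\le c$ be powers of two. There are a triangulated polyhedron $\Omega\supset\mathcal X$ and a continuous map $\Psi:\Omega\to[0,2]^{d+1}$ with the following properties.*

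*(i) On each simplex, $\Psi$ is affine and $C$-bi-Lipschitz.*

*(ii) Call the intersection of a simplex with the preimage of a cube of the grid $\delta\mathbb Z^{d+1}$ a* piece *if it has positive volume. Each piece that meets $\mathcal X$ in positive volume contains a ball of radius $c\delta^dr^{-m}$ lying in $\mathcal X$.*

**Lemma 4.** *Let $\delta\asymp\gamma$, and let $h\ge1$ be an integer. In Lemma 3, one can arrange that $\Psi$ is computed exactly by a network whose pattern is constant on the interior of each simplex. The network has at most $\ell^B(P/h+h)$ parameters and $\ell^Bh$ layers, where $B=B(d,k)$ and*

*(a) $P=r^{-m}$ in general;*

*(b) $P=\delta^{-m/k}$ if $r=\delta$;*

*(c) $P=1$ if $r=\delta$ and $\mathcal X$ is the unit ball.*

## 4 Connecting the inscribed radius to scaling laws

**Theorem 1.** *There is an exponent $A=A(d,k)$ with the following properties.*

*(i) If $\mathcal X\in\mathcal K_k$, $\gamma$ is small, and $\ell^A\le L\le W$, then*
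$$\beta^*\ge c\min\{\gamma,\ \ell^{-A}\,WL\,\gamma^d\}.$$

*(ii) If, in addition, $WL\ge\ell^A\gamma^{-(d-1)/k}$ or $\mathcal X$ is the unit ball, then $c\gamma\le\beta^*\le\gamma$.*

*(iii) There is a single $\mathcal X\in\mathcal K_k$ such that, for all small $\gamma$ and all $W,L\ge1$ with $WL\le\ell^{-A}\gamma^{-(d-1)/k}$,*
$$\beta^*\le C\ell\,WL\,\gamma^d .$$

*Proof.* Parts (i) and (ii). Take the network of Lemma 4 with $\delta=2^{-I}$. For each coordinate $t$ of $\Psi$, put $t_0=t-1$ and $t_{i+1}=2|t_i|-1$, and append the neurons $\mathrm{ReLU}(\pm t_i)$ for $0\le i\le I$. Their pattern determines $t$ to within $\delta$ and is constant between consecutive multiples of $\delta$. The whole pattern is therefore constant on the interior of each piece. The extra cost is $O(\ell)$, which we absorb into $B$.

Let $R$ be a region. On $R$, the map $\Psi$ agrees with a single affine map. Since $R$ meets some simplex in positive volume, this map is $C$-bi-Lipschitz. As $\Psi(R)$ has diameter $O(\delta)$, so does $R$. Choosing $\delta$ of order $\gamma$ gives $\gamma_s\le\gamma$. Moreover, $R$ meets some piece in positive volume, and hence contains the part of that piece's interior lying in $\mathcal X$. By Lemma 3,

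$$\beta_l\ge c\,\delta^dr^{-m}.$$

Take $A\ge2B+1$ and $h=\lfloor L/(4\ell^B)\rfloor$. The network meets both budgets whenever $P\le P_0:=WL/(16\ell^{2B})$. For (i), use Lemma 4(a) with the smallest power of two $r\ge\delta$ such that $r^{-m}\le P_0$. For (ii), take $r=\delta$ and use Lemma 4(b) or (c).

Part (iii). Take the domain (2), and put $\eta=C_1nWL\gamma_n^d$. Consider all $(n,W,L)$ for which Lemma 2 applies to this $\eta$. For these, $\log(4WL|Z_n|)=O(n)$. By Lemmas 1 and 2, the probability of being $\eta$-compatible with the partition of some network with $2W$ parameters and $L$ layers is at most

$$\exp(CnWL-cC_1nWL)\le e^{-nWL}$$

when $C_1$ is large. This is summable over $n,W,L$. Almost surely, none of these events occurs for large $n$. Fix such a domain.

Given $\gamma$, choose $n$ with $\gamma_{n+1}<\gamma\le\gamma_n$. If $A\ge m+4$, the hypothesis on $WL$ puts $\eta$ in the range of Lemma 2. Suppose that a network has $\gamma_s\le\gamma$ and $\beta_l\ge C_2\eta$. Translate its input by a tiny generic vector, so that every point of $Z_n\cap\operatorname{int}\mathcal X$ receives the pattern of a region. This adds at most $W$ nonzero biases.

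The induced partition satisfies (F1), since regions have diameter at most $2\gamma$. For large $C_2$ it satisfies (F2), as one sees by taking a grid point near the center of an inscribed ball. This contradicts the choice of domain. $\square$

A budget $W=\gamma^{-D}$ corresponds to box-model dimension $D$, so the theorem immediately gives the following exponents.

**Corollary 1.** *On the domain of Theorem 1(iii), let $W=\gamma^{-D}$ and $L=W^\alpha$, with $D>0$ and $0<\alpha\le1$. Then $\beta^*=\gamma^{E+o(1)}$, where*

$$
E=\begin{cases}d-(1+\alpha)D,&(1+\alpha)D<(d-1)/k,\\ 1,&(1+\alpha)D>(d-1)/k.\end{cases}
$$

At most $W$ layers can depend on the input, so $\alpha=1$ describes unrestricted depth.

A smallest $\beta$-covering of $\mathcal X$ has on the order of $\beta^{-d}$ points. The covering hypothesis of [S] therefore costs $\gamma^{-dE+o(1)}$ samples for the best network. For $k=2$, this cost falls from $\gamma^{-d(d+1)/2}$ to $\gamma^{-d}$ at the threshold. For example, with $d=3$ and unrestricted depth, it falls from $\gamma^{-6}$ to $\gamma^{-3}$ as $D$ passes $1/2$.

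By Theorem 1(ii), the round ball needs only polylogarithmically many parameters. The hard domain can be arbitrarily $C^k$-close to it. Replacing a support by the unit ball can therefore change the scaling law.

## 5 Shallow networks

One hidden layer cuts the support by a hyperplane arrangement. Theorem 1 leaves open whether enough hyperplanes can make the two radii comparable. The answer depends on the dimension (proof in Appendix D).

**Theorem 2.** *Let $k=2$, and let $\Lambda$ be small.*

*(i) If $d=2$, then for every $\mathcal X\in\mathcal K_2$ and all small $\gamma$, one hidden layer of $O(1/\gamma)$ neurons achieves $c\gamma\le\beta_l\le\gamma_s\le\gamma$.*

*(ii) If $d\ge3$, there is a convex $\mathcal X\in\mathcal K_2$ such that, for all small $\gamma$, every network with one hidden layer and $\gamma_s\le\gamma$ has*
$$\beta_l\le C\gamma^{1+1/(4d^2)},$$
*whatever its width.*

On the domain in (ii), deep networks achieve $\beta_l\asymp\gamma_s$ by Theorem 1(ii).

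## 6 Limitations and Future Work

The results concern the partition and the covering hypothesis. They are not lower bounds on test error, since clipped regions carry little probability. They say nothing about training, and the construction uses exact real weights, some of them very large.

The construction needs a star-shaped, full-dimensional support. Other domains and closed curved manifolds remain open, as does the matching construction at bounded depth. We do not claim that the logarithmic factors or the exponent in Theorem 2(ii) are sharp. We do not know whether Theorem 2(ii) holds for the round ball.

## 7 Conclusions

The inscribed radius has its own model-size scaling law. In the worst case, it grows in proportion to $WL$ until the network can store the boundary at the resolution of its regions, and then jumps to its largest possible order. From dimension three on, no width makes one hidden layer reach that order on every domain.

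## A Proof of Lemma 2

Write $\gamma,\lambda$ for $\gamma_n,\lambda_n$, and condition on all levels other than $n$. Let $t(x)$ be the clearance with level $n$ deleted. Near $\partial\mathcal X$, its Lipschitz constant is bounded in terms of $d$. There are at least $c\lambda^{-m}$ independent patches. It therefore suffices to find, for each patch, an event of probability at least $c\eta\gamma^{-d}\lambda^m$ that excludes compatibility and depends only on that patch's offset $\xi$ and tilt $\zeta$.

Step 1: Test points. In the middle half of the patch, place a cubic grid of $\nu^m$ nodes with spacing $C_3\gamma$, where $C_3$ is large and $\nu\asymp\lambda/\gamma$. For each node, choose $z\in Z_n$ with $|t(z)|\le\gamma$ and with $\theta(z)$ within $\gamma$ of the node. Any $x$ within $4\gamma$ of such a $z$ lies over the core. Its clearance is $\gamma(f_x(\zeta)-\xi)$, where

$$f_x(\zeta)=t(x)/\gamma-\zeta\cdot u_Q(x).$$

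Fix $M_0\ge40$ so large that $|f_x|\le M_0/2$ for all these points.

Suppose that some $z$ has a point of its class at distance in $(2\gamma,4\gamma]$. Then (F1) fails whenever $\xi<-M_0/2$. This event has probability $1/4$, which is enough. Assume from now on that there is no such $z$.

Step 2: Clipping events. Let $R_z$ consist of the points in the class of $z$ within $2\gamma$ of $z$. Define

$$\phi_z(\zeta)=\max_{x\in R_z}f_x(\zeta),\qquad E_z=\{0<\phi_z(\zeta)-\xi<\eta/\gamma\}.$$

On $E_z$, some $x\in R_z$ has positive clearance, and no point of $R_z$ has clearance at least $\eta$. Every other point of the class is more than $2\gamma$ from $x$. Hence (F1) or (F2) fails. Each $E_z$ has probability $p=\eta/(2M_0\gamma)$.

Step 3: Second moment. Suppose the nodes of $z$ and $z'$ are $i\ge1$ steps apart in the maximum norm, attained in coordinate $j$. The $j$th coordinates of $u_Q$ on $R_z$ and on $R_{z'}$ are then separated by at least $ci/\nu$. So $\phi_z-\phi_{z'}$ is monotone in $\zeta_j$, with slope at least $ci/\nu$ in absolute value. Both events can occur only if $|\phi_z-\phi_{z'}|<\eta/\gamma$. Thus $\Pr(E_z\cap E_{z'})\le Cp^2\nu/i$, and

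$$\sum_{z'\ne z}\Pr(E_z\cap E_{z'})\le Cp^2\nu\sum_{i\le\nu}i^{m-2}\le Cp^2\nu^m\log\nu\le p/2 .$$

The last inequality uses $p\nu^m\le Cn^{-2}$ and $\log\nu\le n$. By Bonferroni's inequality, $\Pr(\bigcup_zE_z)\ge p\nu^m/2\ge c\eta\gamma^{-d}\lambda^m$. $\square$

## B Proof of Lemma 3

Step 1: Triangulating the surface of a cube. Let $\Sigma=\partial[-1,1]^d$, $r_j=2^{-j}$ and $V_j=\Sigma\cap r_j\mathbb Z^d$, and write $r=r_J$. Let $\mathcal Q_j$ be the subdivision of $\Sigma$ into cubes of side $r_j$. Let $S_j$ be the barycentric subdivision of $\mathcal Q_{j-1}$, whose vertex set is $V_j$. On each face of $\mathcal Q_j$, it is the standard triangulation by monotone paths between two opposite corners. Every edge of $S_j$ is the main diagonal of such a face.

We pass from $S_j$ to $S_{j+1}$ in rounds $i=m,\dots,1$, where round $i$ bisects the diagonals of the $i$-dimensional faces. Indeed, by induction, before round $i$ each top simplex is the join of an $i$-simplex of $S_j$ in an $i$-face $F_i$ with the centers of faces $F_{i+1}\subset\dots\subset F_m$ containing $F_i$. In particular, each top simplex contains exactly one edge bisected in that round.

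Step 2: Two moves. A *state* consists of:

- a triangulation $S$ of $\Sigma$;
- a function $G$ that is positive on $\Sigma$ and linear on the cone over each simplex of $S$;
- a triangulation of $\Omega=\{G\le1\}$ whose boundary is the radial image of $S$, with vertices $p_v=v/G(v)$.

We require that the boundary vertices of each simplex of $\Omega$ span a boundary face. The *cells* are the $d$-simplices of $\Omega$ and the parts of the cones outside $\Omega$.

Put $\chi=(G-1)_+$. For each vertex $v$ of $S$, define a continuous function $y_v\ge0$, affine on every cell, as follows. Inside $\Omega$, $G(v)y_v$ is the hat function of $p_v$. Outside $\Omega$, the $y_v$ are the cone coordinates, so that $x=\sum_vy_v(x)v$. At every $x$, the vertices with $y_v(x)>0$ lie in one simplex of $S$.

*Bisection* of an edge $uv$ at $w=(u+v)/2$ keeps $G$ and splits every cell containing the edge $p_up_v$. The new functions are

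$$\mu=\min(y_u,y_v),\qquad y_w'=2\mu,\qquad y_u'=y_u-\mu,\qquad y_v'=y_v-\mu.\tag{3}$$

*Pitching* at $v$ lowers $G(v)$ by some $\Delta_v\in(0,G(v))$. This creates a vertex $p_v'$ farther out on the same ray, which we join to every boundary face containing $p_v$. The new functions are

$$\mu=\min(\Delta_vy_v,\chi),\qquad y_v'=\mu/\Delta_v,\qquad \chi'=\chi-\mu.\tag{4}$$

The old vertex $p_v$ becomes interior. Its hat function is $G(v)(y_v-y_v')$, with the old value of $G(v)$, and later moves do not change it.

To verify these formulas, note that on each new cell the minimum is attained by a fixed argument. The formulas are therefore affine there. They take the required values at the vertices of each simplex and give the cone coordinates outside the new $\Omega$. Both moves refine the cells and preserve the requirement on boundary vertices.

Step 3: The schedule. Let $M$ be a large integer constant. For $j\le J$ and $v\in V_j$, take any numbers

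$$G_j(v)\in r_j\mathbb Z,\qquad |G_j(v)-\rho(v)-Mr_j|\le2r_j,\tag{5}$$

and extend them linearly over the cones of $S_j$. Since $\rho$ is Lipschitz, $|G_j-\rho-Mr_j|\le C_0r_j$ on $\Sigma$, with $C_0$ independent of $M$.

Start with $S_0$ and $G_0$, and triangulate $\Omega$ by coning from the origin. A *sweep* pitches each vertex once, in an order independent of $G$. Given $S_j,G_j$, bisect to reach $S_{j+1}$, then sweep to reach $G_{j+1}$. If $M\ge3C_0+3$, the decrements satisfy

$$\Delta_v\in r_{j+1}\{1,\dots,2M\}.\tag{6}$$

Finish with two more sweeps over $S_J$. The *adjustable sweep* uses decrements $\Delta_v\in[r,2r]$, chosen in Step 5. It produces a function $G^\circ$ with $G^\circ\ge\rho+r$ on $\Sigma$. The *final sweep* produces $(1-M'r)G^\circ$, where the constant $M'$ is large enough to make this at most $\rho$. Then $\Omega\supset\mathcal X$. We assume $r$ small enough that $M'r\le1/2$.

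A simplex created in a sweep over $S_j$ has diameter $O(r_j)$. Its volume is $\Delta_v/(G(v)-\Delta_v)$ times that of the cone from the origin over its base, so it is at least $cr_j^d$. It is later bisected at most $m$ times, in ratios bounded away from zero and one. The final simplices therefore obey the same bounds, with $j=0$ for those descended from the initial cones.

Step 4: The map $\Psi$. Give a vertex on the ray through $v\in\Sigma$ the label $(v+\mathbf 1,\tau)$. Take $\tau=2r_j$ on $\{G_j=1\}$, $\tau=r$ on $\{G^\circ=1\}$, and $\tau=0$ on the final boundary. Label the origin $(\mathbf 1,2)$. Let $\Psi$ be the sum of the labels multiplied by their hat functions.

The labels of each simplex span a nondegenerate $d$-simplex in a coordinate hyperplane. This is clear for the initial simplices. A pitched simplex has labels over the vertices of a top simplex of $S_j$, with one vertex occurring at two different heights. Bisection splits a label simplex at the midpoint of an edge.

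A label simplex of level $j$ has diameter $O(r_j)$ and vertices in $r_{j+1}\mathbb Z^{d+1}$. Up to translation and scaling by $r_j$, there are boundedly many such simplices. Together with Step 3, this proves (i).

It also shows that their facet normals, within the coordinate hyperplanes, belong to a fixed finite set of integer vectors. All labels lie in $\delta\mathbb Z^{d+1}$. The images of the pieces therefore have boundedly many shapes, up to translation and scaling by $\delta$. Hence every piece is convex, has diameter $O(\delta)$, and contains a ball of radius $c\delta$.

Step 5: The boundary. For a piece $R$, put $F(R)=\min_R\rho$. Suppose $F(R)\le1-\eta$, where $0<\eta\le\delta$. Contracting its inscribed ball toward a minimizer, with ratio $c\eta/\delta$, gives a ball of radius $c\eta$ in $R\cap\mathcal X$. It therefore suffices to ensure that

$$|F(R)-1|\ge\eta:=c_1\delta^dr^{-m}\quad\text{for every piece }R,\tag{7}$$

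where $c_1$ is a small constant.

On $\{G^\circ\le1\}$ we have $\rho\le1-cr$, so only the final sweep matters. If $r=\delta$, each of its simplices is a single piece and has a vertex on $\{G^\circ=1\}$. In that case (7) holds for every choice in the adjustable sweep.

In general, choose the variables $s_v=\log G^\circ(v)$ independently and uniformly on their allowed intervals, which have length of order $r$. Over a top simplex $\sigma$ of $S_J$, the final sweep has $O((r/\delta)^d)$ pieces. Each is described by fixed inequalities in barycentric coordinates, so $F(R)$ depends only on $(s_v)_{v\in\sigma}$. Adding $a$ to all these variables dilates $R$ by $e^{-a}$ and subtracts $a$ from $\log F(R)$. Integrating along this diagonal direction gives

$$\Pr(|F(R)-1|<2\eta)\le C\eta/r.$$

The probability that this happens for some piece over $\sigma$ is at most $Cc_1$.

The Lovász local lemma (Erdős and Lovász, 1975) states that finitely many events of probability at most $1/(4q)$ can all be avoided if each is independent of the collection of all but $q$ of the others. Here $q$ is bounded, since events over disjoint simplices use disjoint variables. For small $c_1$, some choice therefore gives (7) with $2\eta$ in place of $\eta$.

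Finally, round the adjustable decrements to the form

$$\Delta_v=r\,2^{n_v/2^b},\qquad n_v\in\{0,\dots,2^b-1\}.\tag{8}$$

This moves vertices by $O(2^{-b})$, so (7) holds with some $b=O(\log(1/\delta))$. $\square$

## C Proof of Lemma 4

We carry out (3) and (4) for many vertices at once, in a bounded number of registers.

Step 1: Exact computation on bit strings. ReLU neurons implement Boolean gates exactly. They also multiply a bit $a$ by a number $z\in[0,K]$, through $az=\mathrm{ReLU}(z-K(1-a))$. Arithmetic on $O(\ell)$ binary digits thus costs $\ell^{O(1)}$ parameters. So does forming a product of $O(\ell)$ fixed positive reals, each switched on by a bit.

A table of $O(P)$ bits, indexed by $O(\ell)$ bits, can be read with $\ell^{O(1)}(P/h+h)$ parameters and $\ell^{O(1)}h$ layers. This is bit extraction. Split the table into blocks of $h$ bits, and use one indicator neuron per block to output the integer $z$ whose digits form the requested block. For $i=h-1,\dots,0$, extract the digit

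$$\mathrm{ReLU}(z-2^i+1)-\mathrm{ReLU}(z-2^i),$$

subtract $2^i$ times it from $z$, and retain it if $i$ is the requested position.

Let the *address* $a(v)$ be the $O(\ell)$ bits giving the coordinates of $v\in V_J$. We obtain numbers satisfying (5) from the address as follows.

- In case (a), store all $G_j(v)$ and $n_v$ in tables of $O(r^{-m})$ entries, each with $O(\ell)$ digits.
- In case (b), set $n_v=0$. On each facet of $\Sigma$, store the Taylor coefficients of $\rho$ of order below $k$, to $O(\ell)$ digits, on a dyadic grid of spacing about $c\delta^{1/k}$. Evaluating the nearest Taylor polynomial gives $\rho(v)$ to within $\delta$. Rounding to $r_j\mathbb Z$ and adding $Mr_j$ gives (5).
- In case (c), set $n_v=0$ and compute $\rho(v)=|v|$ to within $\delta$ by an integer square root.

At a bisection vertex, $G_j$ is the mean of its values at the two ends of the bisected edge, and these ends can be computed from the address. All values of $G$, all labels and all decrements are therefore exactly computable from addresses. So are their products with bits or binary numbers. The same holds for $1/\Delta_v$ before the final sweep, because (6) has boundedly many values and (8) is a product over the bits of $n_v$.

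Step 2: Carriers. A *carrier* is a vector $y\,(1,a)$, where $y\ge0$ and $a$ is a bit string. We use two operations.

**(O1)** Let $\mathcal N$ be a network acting on bit strings. Copy $y$ through its layers, and replace each bias by a weight of the same value on $y$. By positive homogeneity, the resulting network sends $y(1,a)$ to $y\,\mathcal N(a)$. Every pre-activation is $y$ times a function of $a$.

**(O2)** For $z\ge0$, we have
$$a_i\min(y,z)=ya_i-\mathrm{ReLU}(ya_i-z).$$
We can therefore form $\min(y,z)(1,a)$. Apart from copies, the pre-activations are $y-z$ or $-z$.

Step 3: Registers. While passing from $S_j$ to $S_{j+1}$, color $v\in V_{j+1}$ by $v/r_{j+1}\bmod8$. Keep the last coloring for the last two sweeps. In these units, vertices of one simplex differ by at most two in each coordinate. They consequently have distinct colors. Their colors also determine whether both belong to $V_j$ and in how many coordinates they differ. Thus whether an edge is bisected in the current round depends only on its pair of colors.

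For each color, keep the register

$$\sum_{v\text{ of that color}}y_v(x)\,(1,a(v)).$$

At each $x$, at most one term is nonzero, so the register is a carrier. We also keep $\chi$ and the running sum defining $\Psi$. When the coloring changes, (O1) routes each carrier to its new register.

For a round of bisections, treat each pair of colors that marks a bisected edge. Use (O2) to form $\mu(1,a(u),a(v))$. Use (O1) to add $2\mu(1,a(w))$ to the proper register, and subtract $\mu(1,a(u))$ and $\mu(1,a(v))$ from theirs. This is (3).

Perform each sweep one color at a time. Multiply the register by $\Delta_v$ using (O1), take its minimum with $\chi$ using (O2), update $\chi$, and multiply by $1/\Delta_v$ using (O1). This is (4). Then apply (O1) to $(y_v-y_v')(1,a(v))$ to add the old vertex's label times its hat function to $\Psi$.

The final sweep needs no reciprocal. There $\Delta_v=M'rG^\circ(v)$, so the old and new hat functions are

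$$\frac{\Delta_vy_v-\mu}{M'r}\qquad\text{and}\qquad\frac{(1-M'r)\,\mu}{M'r}.$$

Both are available as carriers, and adding their contributions completes $\Psi$.

The initial functions, for $v\in V_0$, are

$$y_v=\mathrm{ReLU}\Big(\min_{v_i\ne0}v_ix_i-\max_{v_i=0}|x_i|\Big),$$

where an empty maximum is zero. A fixed network computes them by successive comparisons. Its cuts lie in the hyperplanes $x_i=0$ and $x_i=\pm x_j$, which bound the cones over $S_0$. From them we obtain $\chi$ and the hat function $(1-G_0)_+$ of the origin.

Step 4: No other cuts occur. Fix a final simplex. It lies in one cell of every earlier state. Each stored quantity is affine and nonnegative on it, so on its interior that quantity is everywhere positive or everywhere zero. Copying therefore makes no cut, and each nonzero carrier has a constant address. It follows that (O1) makes no cut. The differences $y_u-y_v$ and $\Delta_vy_v-\chi$ used in (O2) do not change sign on any cell produced by their move. The pattern is thus constant on the interior of the simplex.

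There are $O(\ell)$ rounds and sweeps. Each uses $\ell^{O(1)}$ gates and table lookups, while $\ell^{O(1)}$ nonnegative values are copied between layers. This gives the stated size and depth. $\square$

## D Proof of Theorem 2

Take $\Lambda$ small enough that the curvatures lie in $[1/2,2]$ and that, near the boundary, clearance and signed distance agree within a factor $3/2$. By Blaschke's rolling theorem (Schneider, 2014, Section 3.2), at each boundary point there is a tangent ball of radius $1/2$ inside $\mathcal X$ and a tangent ball of radius $2$ containing $\mathcal X$.

**Part (i).** Fix a finite set $U$ of pairwise nonparallel integer vectors such that every $x$ with $|x|\le2$ satisfies $|u\cdot x|\le|u|/4$ for two distinct $u\in U$. Consider the lines $u\cdot x=i\delta$, with $i\in\mathbb Z$ and $|i\delta|\le|u|/2$. They cross $\partial\mathcal X$ at angles bounded below, and their chords have length at least one.

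Group the lines of each direction into blocks of $M$ consecutive lines, discarding any remainder. Choose one line per block greedily, keeping all chord endpoints at least $\delta$ apart. The endpoints of a block lie in two arcs of length $O(M\delta)$. Only $O(1)$ other blocks come within $\delta$ of these arcs, and each line already chosen excludes $O(1)$ candidates. These constants do not depend on $M$, so the choice succeeds for a large constant $M$.

Every point of $\mathcal X$ lies in a parallelogram of chosen lines of diameter $O(\delta)$. Each cell is a union of cells of the periodic arrangement $\{u\cdot x\in\delta\mathbb Z:u\in U\}$, so it contains a disc of radius $c\delta$.

A cell meeting $\operatorname{int}\mathcal X$ has an edge meeting $\operatorname{int}\mathcal X$. That edge is shorter than its chord, so it ends at a vertex in $\operatorname{int}\mathcal X$. This vertex has distance at least $c\delta$ from the boundary, since otherwise its two chords would have endpoints within $\delta$ of each other. Contracting the inscribed disc toward it gives $\beta_l\ge c\delta$. Take $\delta=c\gamma$.

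**Part (ii).** Take the domain (2), and write $\gamma=\gamma_n$, $\lambda=\lambda_n$ and $\omega=\gamma^{1/(4d^2)}$. Let $N$ be the number of patches of level $n$. Since $m\ge2$, we have $N\ge cn^{-m}\gamma^{-1}$.

It suffices to show that, almost surely, for all large $n$ no arrangement has $\gamma_s\le\gamma$ and $\beta_l\ge\omega\gamma$. Suppose that $\mathcal H$ is such an arrangement, and discard hyperplanes that miss $\operatorname{int}\mathcal X$. A *vertex* is the intersection of $d$ hyperplanes with independent normals.

Step 1: Vertices avoid the boundary. Let an interior vertex $v$ have distance $t$ from the boundary, and let $\mathbf n$ be the outer normal at a nearest boundary point. One of the $2^d$ cones formed by its $d$ hyperplanes lies in $\{(x-v)\cdot\mathbf n\ge0\}$. The intersection of this cone with $\mathcal X$ contains a region and lies in a slab of width $t$. Hence $t\ge2\omega\gamma$.

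Step 2: There are few hyperplanes. Suppose $H\in\mathcal H$ meets the boundary at $x$ at angle $\alpha\le\pi/2$. Some region adjacent to $x$ lies in a wedge of angle $\alpha$, within $2\gamma$ of its edge. Its inscribed radius is at most $\alpha\gamma$, so $\alpha\ge\omega$. The inner tangent ball now shows that $H\cap\mathcal X$ contains an $m$-dimensional ball of radius $c\omega$.

A convex region has surface area at most $d/\beta_l$ times its volume. Summing over regions gives

$$|\mathcal H|\le C\omega^{-d}\gamma^{-1}.$$

Step 3: Each patch has many disjoint $d$-tuples. Suppose $H$ passes within $6\gamma$ of a boundary point over a given patch, at angle $\alpha$ to the tangent plane there. By the outer tangent ball, $H\cap\mathcal X$ has radius $O(\alpha+\sqrt\gamma)$. Step 2 gives $\alpha\ge c\omega$. The tangent plane turns by only $O(\lambda)=o(\omega)$ over the patch. Therefore $H$ is within $6\gamma$ of at most a fraction $C\gamma/(\omega\lambda)$ of the boundary over that patch.

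We can now choose $q\ge c\omega\lambda/\gamma\ge c\omega\gamma^{-1/2}$ disjoint $d$-tuples greedily. Pick a boundary point over the middle half of the patch, farther than $6\gamma$ from all hyperplanes used so far. Move inward by $4\gamma$, and take a vertex of a closed region containing the resulting point. That vertex lies over the core, at distance between $2\gamma$ and $6\gamma$ from the boundary, and its hyperplanes are new.

Step 4: Sampling. Retain each hyperplane independently with probability $p=(3/q)^{1/d}$. Each patch retains a whole tuple with probability at least $1-e^{-3}$. By Markov's inequality, some subarrangement retains a tuple in at least half of the patches and has size at most

$$2p|\mathcal H|\le W':=C\omega^{-d-1}\gamma^{-1+1/(2d)}.$$

Round the coordinates of its vertices down to multiples of $\gamma^{d+1}$, and let $Y$ be the set of resulting points that lie in $Z_n$. By Steps 1 and 3:

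- **(Y1)** no point of $Y$ has clearance in $[\omega\gamma/2,\omega\gamma]$;
- **(Y2)** over at least $N/2$ cores, $Y$ has a point with clearance in $[\gamma,10\gamma]$.

By Cramer's rule, $Y$ is determined by the signs of $\gamma^{-O(1)}$ polynomials of degree at most $d$ in the coefficients of the hyperplanes. Warren's bound shows that arrangements of size at most $W'$ give at most $e^{CnW'}$ sets $Y$.

Step 5: Union bound. Fix $Y$, and condition on everything except the offsets of level $n$. Call a patch *exposed* if some offset in $[-M_0,M_0-10]$ gives a point of $Y$ over its core a clearance in $[\gamma,10\gamma]$. Raising that offset by at most $10$ reaches an interval of length $\omega/2$ on which (Y1) fails.

If at least $N/4$ patches are exposed, (Y1) has probability at most $e^{-c\omega N}$. Otherwise, (Y2) requires at least $N/4$ offsets to exceed $M_0-10$. Each does so with probability at most $1/8$, so this has probability at most $e^{-cN}$.

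The probability that some admissible $Y$ satisfies both conditions is thus at most $\exp(CnW'-c\omega N)$. Since $d\ge3$,

$$\frac{nW'}{\omega N}\le Cn^{d}\,\gamma^{\frac1{2d}-\frac{d+2}{4d^2}}\longrightarrow0 .$$

These probabilities are summable in $n$. The Borel–Cantelli lemma proves the claim at the scales $\gamma_n$, and rounding a general $\gamma$ up to such a scale changes only the constant. $\square$
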